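\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Nf}{N_{\mathrm{full}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Bias}{Bias}

\title{Retrieval-Guided Fine-Tuning without Concentration:\\
A Short Proof of the OLS--Attention Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Retrieval-Guided Fine-Tuning (RAG-FT) trains on retrieved examples whose quality
may fall with their rank. For a Gaussian model of this effect with noise exponent
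$q>0$, Lad and Hao established a separation between two estimators. With $n$
retrieved examples in dimension $d$, ordinary least squares (OLS) has variance
$\Theta(d/n)$, whereas linear self-attention has squared bias $\Theta(n^{2q})$.
We give a short, self-contained proof, with the sharp constants. The pooled design
has dependent, unequally distributed rows, but its columns are i.i.d. One convexity
inequality then shows that its pseudoinverse is close in mean square to a multiple
of its transpose, and the OLS rate follows from the triangle inequality. No
concentration inequality, perturbation expansion or high-probability event is
used. The argument also gives a finite-sample error bound and lets $d$ grow with
$n$. We add an elementary proof of the companion dominance theorem for
homoscedastic noise when retrieval is independent of the training sample, and show
that it can fail otherwise.
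\end{abstract}

\section{Introduction}

Retrieval supplies a model with additional examples, but the further down the
ranking one goes, the less reliable they are. \citet{guo} described this tradeoff
for inference-time retrieval through a \textbf{Distance-Proportional Noise (DPN)}
model, in which the covariate offset and the label noise at rank $i$ both have
variance proportional to $i^q$. \citet{lad} carried the model over to
fine-tuning. Their main result (their Theorems~4 and~5) separates two estimators.
The expected variance of pooled OLS is asymptotic to
\[
\frac{d\sigma^2(q+1)^2}{(2q+1)\,n},
\]
while the forward pass of linear self-attention (LSA) has squared bias
$\Theta(n^{2q})$ and variance $\Theta(d\,n^{2q-1})$.

The difficult half is OLS, where one must average a product containing two inverse
random matrices. The original proof conditions on the query and splits two Gram
matrices into means and fluctuations. It applies the matrix Bernstein inequality
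to each, inverts a mean by Sherman--Morrison, and controls a second-order expansion
with correlated cross terms. That expansion is valid on an event of high
probability. Passing to expectations requires a further estimate for nearly
singular designs, which is not given there.

We do not condition on the query. The columns of the design $X$ are then
independent copies of a single Gaussian vector, and for any $s>0$ the identity
\[
\bigl\|X(X^\top X)^{-1}-X/s\bigr\|_F^2
=\Tr (X^\top X)^{-1}-2d/s+\Tr(X^\top X)/s^2
\]
reduces the two-sided asymptotics to an upper bound on $\E\Tr(X^\top X)^{-1}$.
Convexity provides that bound.

\paragraph{Contributions.} All proofs are given in full, and none uses a result of
\citet{lad}.
\begin{enumerate}[label=(\roman*)]
\item We prove the OLS half of the separation from one short lemma, with an explicit
error bound that covers every $d=o(n^{\min\{1,q\}})$
(Lemma~\ref{lem:key} and Theorem~\ref{thm:ols}).
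\item We prove the LSA half with exact formulas for both bias and variance
(Theorem~\ref{thm:lsa}). This is a moment computation, as in the original,
arranged so that no term has to be discarded.
\item Separately from the main result, we prove the homoscedastic dominance
theorem (their Theorem~3) with explicit constants, under an independence condition
that its original proof uses implicitly. We show that the condition cannot simply
be deleted (Theorem~\ref{thm:dom} and Proposition~\ref{prop:counter}).
\end{enumerate}

\section{Related work}

The closest work is \citet{lad}, to whom the separation and dominance statements
are due; we know of no other proof of them. For a frozen LSA predictor under DPN,
\citet{guo} had already obtained upper bounds of order $n^{2q}$ and $d\,n^{2q-1}$
by Gaussian moment calculations. Linear attention can be read as one gradient step
on the squared loss \citep{oswald}, and it is known to be close to regression when
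the Gram matrix is nearly isotropic \citep[see, e.g.,][Appendix~I]{echo}. That a
large effective rank makes a Gram matrix well conditioned is familiar from work on
benign overfitting \citep{bartlett}. Lemma~\ref{lem:key} is a mean-square form of
these ideas. Its convexity step is an instance of the majorization principle of
\citet{marshall} for weighted sums of exchangeable variables
\citep[see also][]{boche}, and we prove the case we need. The Gram matrices in the
lemma are compound Wishart matrices, whose inverse traces were studied by
\citet{collins}. \citet{mourtada} controls the expected risk of OLS for general
i.i.d.\ rows through lower-tail bounds. In the homoscedastic setting, \citet{yang}
use random matrix theory to find the precise limiting risk of OLS pooled over two
tasks; we need only a cruder finite-sample bound.

\section{Problem setup}

\paragraph{Multi-task data model.} We use the models of \citet{lad}. There are
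$K\ge2$ tasks with parameters $\theta_k\in\R^d$, $\|\theta_k\|\le B$, and $k^\star$
is the target. A standard sample from task $k$ is a pair
$(x,\,x^\top\theta_k+\varepsilon)$, where $x\sim\cN(0,I_d)$ and
$\varepsilon\sim\cN(0,\sigma^2)$ are independent and $\sigma>0$. The target dataset
$D'$ consists of $m$ independent standard samples from task $k^\star$.

\paragraph{RAG-FT estimator.} We pool $D'$ with $n$ retrieved examples and put
$N=m+n$. Given the pooled design $X\in\R^{N\times d}$ and response $Y$, write
\[
S=X^\top X,\qquad X^+=S^{-1}X^\top,\qquad \hat\theta_{\mathrm{FT}}=X^+Y .
\]

\paragraph{Risk functional.} The mean squared error of $\hat\theta$ on a new
standard sample from the target is
$\cR(\hat\theta)=\sigma^2+\|\hat\theta-\theta_{k^\star}\|^2$. We call
$\E\cR(\hat\theta)-\sigma^2$ the excess risk.

\section{Theoretical analysis: under heteroscedastic retrieval noise}
\label{sec:dpn}

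This section states the main result. Its complete proof is in
Appendix~\ref{app:dpn}.

\subsection{The Distance-Proportional Noise (DPN) model}

Fix $\gamma,q>0$, and set $a_i=\gamma i^q$. The query is $x_q\sim\cN(0,I_d)$. If
task $k$ is retrieved, the example of rank $i\le n$ is
\[
x_i=x_q+\sqrt{a_i}\,z_i,\qquad y_i=x_i^\top\theta_k+\sqrt{a_i}\,\varepsilon_i,
\]
where $z_i\sim\cN(0,I_d)$, $\varepsilon_i\sim\cN(0,\sigma^2)$, $x_q$ and $D'$ are
all independent. The pooled noise covariance is therefore
\[
\Omega=\sigma^2A,\qquad
A=\operatorname{diag}(1,\dots,1,a_1,\dots,a_n)\in\R^{N\times N}.
\]
We will use the two sums
\begin{equation}\label{eq:sums}
s_1=\sum_{i=1}^n a_i\sim\frac{\gamma\,n^{q+1}}{q+1},\qquad
s_2=\sum_{i=1}^n a_i^2\sim\frac{\gamma^2n^{2q+1}}{2q+1}.
\end{equation}

\subsection{OLS risk under Distance-Proportional Noise}

The variance of OLS given the design is
\[
V_{\mathrm{OLS}}(n)=\Tr\bigl[S^{-1}X^\top\Omega XS^{-1}\bigr]
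=\sigma^2\bigl\|A^{1/2}XS^{-1}\bigr\|_F^2 .
\]
Under exact retrieval, its expectation is the excess risk. The following lemma
allows us to remove the inverse.

\begin{lemma}[\textbf{Replacing the Inverse by a Scalar}]\label{lem:key}
Let $X\in\R^{N\times d}$ have i.i.d.\ $\cN(0,\Gamma)$ columns, with $\Gamma$
positive definite. Put $S=X^\top X$, $s=\Tr\Gamma$ and
$\ell=\lfloor s/\|\Gamma\|_{\op}\rfloor$. If $\ell>d+1$, then
\[
\E\bigl\|XS^{-1}-X/s\bigr\|_F^2\le\frac ds\cdot\frac{d+1}{\ell-d-1}.
\]
\end{lemma}

\begin{theorem}[\textbf{OLS Risk under DPN}]\label{thm:ols}
Fix $d$, $m$, $\sigma$, $\gamma$ and $q>0$. As $n\to\infty$,
\[
\E[V_{\mathrm{OLS}}(n)]=\frac{d\sigma^2(q+1)^2}{2q+1}\cdot\frac1n\,(1+o(1)).
\]
The same holds if $d$ varies with $n$ and $d=o(n^{\min\{1,q\}})$.
\end{theorem}

\noindent\textbf{Proof sketch.}
The mean of $\Tr S^{-1}$ is convex in the eigenvalues of $\Gamma$. It is therefore
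at most its value when the total $s$ is spread equally over $\ell$ eigenvalues,
which is an inverse-Wishart mean. This gives the lemma. The DPN design has i.i.d.\
Gaussian columns, so we may replace $XS^{-1}$ by $X/s$ in $V_{\mathrm{OLS}}$. What
remains is a second moment of $X$. The finite-sample error bound is
\eqref{eq:finite}.

\subsection{LSA risk under Distance-Proportional Noise}

The LSA prediction is $\hat y_q=\frac1n\sum_{i=1}^n(x_q^\top x_i)y_i$. Let
$\cR_{\mathrm{LSA}}(n)$ be its mean squared error for the label
$x_q^\top\theta_{k^\star}+\varepsilon$, where $\varepsilon\sim\cN(0,\sigma^2)$ is
independent of everything else. Put
$\Bias(x_q)=\E[\hat y_q\mid x_q]-x_q^\top\theta_{k^\star}$.

\begin{theorem}[\textbf{LSA Risk under DPN}]\label{thm:lsa}
For every $n$,
$\cR_{\mathrm{LSA}}(n)=\sigma^2+\E[\Bias(x_q)^2]+\E[\Var(\hat y_q\mid x_q)]$.
With $b=\|\theta_k\|^2+\sigma^2$,
\begin{align}
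\E[\Bias(x_q)^2]
&=\bigl\|(d+2+s_1/n)\theta_k-\theta_{k^\star}\bigr\|^2+2(d+2)\|\theta_k\|^2,
\label{eq:bias}\\
\E[\Var(\hat y_q\mid x_q)]
&=(d+2)\bigl(db+3\|\theta_k\|^2\bigr)\frac{s_1}{n^2}
+\bigl(db+\|\theta_k\|^2\bigr)\frac{s_2}{n^2}.
\label{eq:var}
\end{align}
Suppose that $\|\theta_k\|\ge b_0>0$ and $n\to\infty$ with the other parameters
fixed. Then these terms are $\Theta(n^{2q})$ and $\Theta(d\,n^{2q-1})$
respectively, their ratio is $\Theta(n/d)$, and
$\cR_{\mathrm{LSA}}(n)\to\infty$, whether or not $k=k^\star$.
\end{theorem}

\noindent\textbf{Proof sketch.}
Given $x_q$, each summand is a constant plus a linear and a quadratic form in
Gaussian variables. The two forms are uncorrelated by symmetry. Averaging over
$x_q$ needs only the mean and variance of a chi-square variable.

\subsection{Architectural separation under DPN}

The proof explains the separation as a matter of normalization.
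Lemma~\ref{lem:key} says that the OLS weights $X^+$ are close to $X^\top/s$, where
$s=m+n+s_1$. LSA also applies a transposed design to the labels, but divides by
$n$. The ratio of the two normalizers is $s/n\sim\gamma n^q/(q+1)$, and
$(s/n)^2\|\theta_k\|^2$ is the leading term of \eqref{eq:bias}.

\section{Theoretical analysis: under homoscedastic retrieval noise}
\label{sec:homo}

This section is independent of Section~\ref{sec:dpn}. Each task now has a dataset
$D_k$ of $n\ge1$ standard samples, all samples are independent, and $m>d+1$. A
retriever chooses $\hat k$, and $D_{\hat k}$ is pooled with $D'$. Its failure
probability is $\delta=\mathbb P(\hat k\ne k^\star)$. Put
$v_k=\theta_k-\theta_{k^\star}$, and let $\Delta_{\min}$ and $\Delta_{\max}>0$ be
the least and greatest of the $\|v_k\|$ with $k\neq k^\star$. The baselines are
$\hat\theta_{\mathrm{target}}$, which is OLS on $D'$, and
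$\hat\theta_{\mathrm{full}}$, which is OLS on all $\Nf=m+Kn$ samples.

\subsection{Risk bounds}

\begin{assumption}[\textbf{Independent Retrieval}]\label{ass:ind}
The index $\hat k$ is independent of $(D',D_1,\dots,D_K)$.
\end{assumption}

This holds, for example, for any retriever run on held-out data. \citet{lad} allow
the retriever to see the training data. However, the proofs of their
Propositions~1 and~2 treat the pooled sample as having its original Gaussian law
given the retrieval outcome, and Assumption~\ref{ass:ind} is what justifies that
step.

\begin{proposition}[\textbf{Risks of the Three Estimators}]\label{prop:risks}
Under Assumption~\ref{ass:ind},
\begin{align}
\E\cR(\hat\theta_{\mathrm{target}})-\sigma^2&=\frac{\sigma^2d}{m-d-1},
\label{eq:target}\\
\E\cR(\hat\theta_{\mathrm{full}})-\sigma^2
&\ge\frac{\sigma^2d}{\Nf-d-1}+\frac{n^2}{\Nf^2}\Bigl\|\sum_kv_k\Bigr\|^2,
\label{eq:full}\\
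\E\cR(\hat\theta_{\mathrm{FT}})-\sigma^2
&\le\frac{\sigma^2d+\delta\,n\,\Delta_{\max}^2}{N-d-1}.
\label{eq:ft}
\end{align}
\end{proposition}

\subsection{Strict dominance over training baselines}

Following \citet{lad}, let $\rho\ge0$ satisfy
$\langle v_j,v_k\rangle\ge-\rho\Delta_{\min}^2$ for all distinct $j,k\ne k^\star$.
Their thresholds involve two constants $C_1,C_2>0$:
\begin{gather*}
\Lambda=\frac{(N-d)^2}{C_2n^2\Delta_{\max}^2},\qquad
g(r)=\frac1{r-d-1}-\frac{C_1}N,\qquad
\delta_{\mathrm{target}}=\Lambda\sigma^2d\,g(m),\\
\delta_{\mathrm{full}}=\Lambda\Bigl(\sigma^2d\,g(\Nf)
+\frac{n^2}{\Nf^2}(K-1)\bigl[1-(K-2)\rho\bigr]\Delta_{\min}^2\Bigr).
\end{gather*}

\begin{theorem}[\textbf{Strict Dominance of RAG-FT}]\label{thm:dom}
Let Assumption~\ref{ass:ind} hold, and take $C_1\ge2N/(N-d-1)$ and $C_2\ge4$. If
$\delta<\min\{\delta_{\mathrm{target}},\delta_{\mathrm{full}}\}$, then
$\hat\theta_{\mathrm{FT}}$ has strictly smaller expected risk than each baseline.
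\end{theorem}

The upper bounds of \citet{lad} are stated for $N\ge(1+\eta_0)d$ with $\eta_0>0$
fixed. In that regime $C_1=4(1+\eta_0)/\eta_0$ is admissible, because
$N-d-1\ge(N-d)/2$. For retrievers that may use the training data arbitrarily, no
choice of constants gives a non-vacuous theorem.

\begin{proposition}[\textbf{Failure under Dependent Retrieval}]\label{prop:counter}
Let $K=2$ and $d\ge2$, and fix any $m,n,C_1,C_2$ as above with $g(m)>0$. There are
tasks, a noise level and a retriever depending on the training covariates such
that $\delta<\min\{\delta_{\mathrm{target}},\delta_{\mathrm{full}}\}$ and yet
$\E\cR(\hat\theta_{\mathrm{FT}})>\E\cR(\hat\theta_{\mathrm{target}})$.
\end{proposition}

\section{Conclusion}

The separation between OLS and linear self-attention under DPN follows from
elementary Gaussian moments, convexity and the triangle inequality
(Theorems~\ref{thm:ols}--\ref{thm:lsa}). Reading the design by columns absorbs the
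dependence created by the shared query. Working in mean square from the start
makes a separate treatment of ill-conditioned designs unnecessary. For independent
retrieval, the dominance theorem follows from the same inverse-Wishart mean and
symmetry (Theorem~\ref{thm:dom}).

\section{Limitations}

Our arguments rely on the isotropic Gaussian covariates of the original model, and
they say nothing about training dynamics. We do not claim that the error bound
\eqref{eq:finite} or the range of $d$ in Theorem~\ref{thm:ols} is optimal.
\citet{lad} also bound $\delta$ for a particular nearest-estimator rule. None of
the statements above needs that bound, and we do not reprove it.
Theorem~\ref{thm:dom} covers their rule when it is run on held-out data. We neither
prove nor refute dominance for that rule when it reuses the training sample.

\appendix

\section{Technical preliminaries}

We use two classical facts, recalled here with their proofs.

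\begin{fact}[Inverse-Wishart Mean]\label{fact:wishart}
If $G\in\R^{r\times d}$ has i.i.d.\ $\cN(0,1)$ entries and $r>d+1$, then
$\E\Tr(G^\top G)^{-1}=d/(r-d-1)$.
\end{fact}

\begin{proof}
The $j$th diagonal entry of $(G^\top G)^{-1}$ is the reciprocal of the squared
distance from column $j$ to the span of the other columns. That squared distance
has law $\chi^2_{r-d+1}$, and $\E[1/\chi^2_p]=1/(p-2)$ for $p>2$.
\end{proof}

\begin{fact}[Convexity of the Inverse Trace]\label{fact:convex}
The map $M\mapsto\Tr M^{-1}$ is convex on positive definite matrices.
\end{fact}

\begin{proof}
Each diagonal entry $(M^{-1})_{jj}=\max_w\,(2w_j-w^\top Mw)$ is a maximum of affine
functions of $M$.
\end{proof}

\section{Proofs for Section~\ref{sec:dpn} (heteroscedastic regime)}
\label{app:dpn}

\subsection{Proof of Lemma~\ref{lem:key}}

\textbf{Step 1: Expanding the square.}
Since $\E\Tr S=ds$,
\begin{equation}\label{eq:square}
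\E\bigl\|XS^{-1}-X/s\bigr\|_F^2
=\E\Bigl[\Tr S^{-1}-\frac{2d}s+\frac{\Tr S}{s^2}\Bigr]
=\E\Tr S^{-1}-\frac ds .
\end{equation}

\noindent\textbf{Step 2: Convexity.}
Let $\lambda\in\R^N$ list the eigenvalues of $\Gamma$. Multiplying $X$ on the left
by an orthogonal matrix does not change $S$. So we may take $\Gamma$ diagonal, and
$S=\sum_i\lambda_iw_iw_i^\top$ with i.i.d.\ $w_i\sim\cN(0,I_d)$. Define
\[
f(t)=\E\Tr\Bigl(\sum_it_iw_iw_i^\top\Bigr)^{-1}
\quad\text{on the polytope}\quad
\mathcal P=\Bigl\{t\in[0,1]^N:\sum_it_i=\ell\Bigr\}.
\]
Each $t\in\mathcal P$ has at least $\ell>d$ positive coordinates, so the inverse
exists almost surely. By Fact~\ref{fact:convex}, $f$ is convex.

Every vertex of $\mathcal P$ is a $0$--$1$ vector. Indeed, a point with one
fractional coordinate has a second, and these two can be perturbed by
$\pm(\epsilon,-\epsilon)$ within $\mathcal P$. By Fact~\ref{fact:wishart},
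$f=d/(\ell-d-1)$ at every vertex, so $f\le d/(\ell-d-1)$ on $\mathcal P$. The
definition of $\ell$ gives $\ell\lambda/s\in\mathcal P$. Hence
\[
\E\Tr S^{-1}=\frac\ell s\,f(\ell\lambda/s)\le\frac ds\cdot\frac{\ell}{\ell-d-1},
\]
and \eqref{eq:square} finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:ols}}

\textbf{Step 1: The columns are i.i.d.}
Let $u\in\{0,1\}^N$ indicate the retrieved rows. Then $X=ux_q^\top+A^{1/2}Z$, where
all entries of $x_q$ and of $Z\in\R^{N\times d}$ are independent standard
Gaussians. The columns of $X$ are thus i.i.d.\ $\cN(0,\Gamma)$ with
$\Gamma=A+uu^\top$, and
\[
s=\Tr\Gamma=m+n+s_1,\qquad \Tr(A\Gamma)=m+s_1+s_2,\qquad
\|\Gamma\|_{\op}\le\|A\|_{\op}+n .
\]
For large $n$ we have $\|A\|_{\op}=\gamma n^q$. By \eqref{eq:sums}, it follows that
$\ell=\lfloor s/\|\Gamma\|_{\op}\rfloor\ge c\,n^{\min\{1,q\}}$ for some
$c=c(\gamma,q)>0$. In particular $d/\ell\to0$.

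\medskip
\noindent\textbf{Step 2: The triangle inequality.}
Replacing $XS^{-1}$ by $X/s$ in $\E V_{\mathrm{OLS}}$ gives, by \eqref{eq:sums},
\[
V_0:=\sigma^2\,\E\bigl\|A^{1/2}X/s\bigr\|_F^2
=\frac{d\sigma^2\Tr(A\Gamma)}{s^2}
\sim\frac{d\sigma^2(q+1)^2}{(2q+1)\,n}.
\]
The triangle inequality for the norm $(\E\|\cdot\|_F^2)^{1/2}$ yields
\[
\bigl(\sqrt{\E V_{\mathrm{OLS}}}-\sqrt{V_0}\bigr)^2
\le\sigma^2\|A\|_{\op}\,\E\bigl\|XS^{-1}-X/s\bigr\|_F^2 .
\]
Apply Lemma~\ref{lem:key} and divide by $V_0$. Whenever $\ell>d+1$,
\begin{equation}\label{eq:finite}
\Biggl(\sqrt{\frac{\E V_{\mathrm{OLS}}}{V_0}}-1\Biggr)^2
\le\frac{s\,\|A\|_{\op}}{m+s_1+s_2}\cdot\frac{d+1}{\ell-d-1}.
\end{equation}
The first factor on the right tends to $(2q+1)/(q+1)$ by \eqref{eq:sums}, and the
second tends to $0$ by Step~1. Hence $\E V_{\mathrm{OLS}}\sim V_0$. \qed

\subsection{Proof of Theorem~\ref{thm:lsa}}

The formula for $\cR_{\mathrm{LSA}}$ is the bias--variance decomposition given
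$x_q$. Put $h=\|x_q\|^2$ and $t=x_q^\top\theta_k$.

\medskip
\noindent\textbf{Step 1: Conditional moments.}
Given $x_q$, the pairs
$(\xi_i,\eta_i)=(x_q^\top z_i,\ \theta_k^\top z_i+\varepsilon_i)$ are i.i.d.\
centered Gaussian vectors with variances $h,b$ and covariance $t$. We have
\[
(x_q^\top x_i)\,y_i=(h+\sqrt{a_i}\,\xi_i)(t+\sqrt{a_i}\,\eta_i)
=ht+\sqrt{a_i}\,(h\eta_i+t\xi_i)+a_i\,\xi_i\eta_i .
\]
The linear form $h\eta_i+t\xi_i$ has mean $0$ and variance $h^2b+3ht^2$. The
product $\xi_i\eta_i$ has mean $t$ and variance $hb+t^2$. They are uncorrelated,
since one is odd and the other even. Summing over $i$ gives
\[
\Bias(x_q)=x_q^\top\bigl[(h+s_1/n)\theta_k-\theta_{k^\star}\bigr],\qquad
\Var(\hat y_q\mid x_q)=\frac{s_1(h^2b+3ht^2)+s_2(hb+t^2)}{n^2}.
\]

\noindent\textbf{Step 2: Averaging over the query.}
We have $h\sim\chi^2_d$ and $\E[x_qx_q^\top\mid h]=(h/d)I_d$. Thus $\E h=d$,
$\E h^2=d(d+2)$, $\E t^2=\|\theta_k\|^2$ and $\E[ht^2]=(d+2)\|\theta_k\|^2$, which
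proves \eqref{eq:var}. Multiplying the $\chi^2_d$ density by $h/d$ gives the
$\chi^2_{d+2}$ density, so
\[
\E[\Bias(x_q)^2]=\E\bigl\|(h'+s_1/n)\theta_k-\theta_{k^\star}\bigr\|^2,
\qquad h'\sim\chi^2_{d+2}.
\]
Since $h'$ has mean $d+2$ and variance $2(d+2)$, this is \eqref{eq:bias}. Finally,
for $b_0\le\|\theta_k\|\le B$, \eqref{eq:sums} gives
\[
\E[\Bias(x_q)^2]\sim\frac{\gamma^2\|\theta_k\|^2}{(q+1)^2}\,n^{2q},\qquad
\E[\Var(\hat y_q\mid x_q)]\sim
\frac{\gamma^2\bigl(db+\|\theta_k\|^2\bigr)}{2q+1}\,n^{2q-1},
\]
and the remaining claims follow. \qed

\section{Proofs for Section~\ref{sec:homo} (homoscedastic regime)}

Write $\nu=N-d-1$, and let $P$ be the coordinate projection of $\R^N$ onto the $n$
retrieved rows.

\subsection{Proof of Proposition~\ref{prop:risks}}

\textbf{Step 1: The baselines.}
Consider OLS on $r>d+1$ independent standard samples, the $i$th from a fixed task
$k(i)$, with Gram matrix $S$. Averaging over the noise and using
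Fact~\ref{fact:wishart}, its excess risk is
\begin{equation}\label{eq:decomp}
\frac{\sigma^2d}{r-d-1}+\E\Bigl\|\sum_{i=1}^rS^{-1}x_ix_i^\top v_{k(i)}\Bigr\|^2 .
\end{equation}
This gives \eqref{eq:target}. The matrices $S^{-1}x_ix_i^\top$ are integrable, by
Cauchy--Schwarz and $\|S^{-1}x_i\|^2\le\Tr S^{-1}$. They have the same law and sum
to $I_d$, so each has mean $I_d/r$. Jensen's inequality in \eqref{eq:decomp} now
gives \eqref{eq:full}.

\medskip
\noindent\textbf{Step 2: Randomizing the projection.}
By Assumption~\ref{ass:ind}, \eqref{eq:decomp} applies to
$\hat\theta_{\mathrm{FT}}$ given $\hat k=k$. Its second term is then
$\E\|X^+PXv_k\|^2$, where $X\in\R^{N\times d}$ is standard Gaussian. As
$v_{k^\star}=0$, it suffices for \eqref{eq:ft} to prove that
\begin{equation}\label{eq:mismatch}
\E\|X^+PXv\|^2\le n/\nu\qquad\text{for every unit vector }v .
\end{equation}
The law of $X$ is invariant under left multiplication by orthogonal matrices. We
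may therefore replace $P$ by a uniformly random orthogonal projection of rank $n$,
independent of $X$. Put $w=Xv$ and $\beta=w^\top Pw/\|w\|^2\in[0,1]$. Then $\beta$
is independent of $X$, it has mean $n/N$, and
\[
Pw=\beta w+\sqrt{\beta(1-\beta)}\,\|w\|\,\omega .
\]
Given $(X,\beta)$, the vector $\omega$ is uniform on the unit sphere of $w^\perp$,
so it has mean zero and covariance at most $I_N/(N-1)$. Since $X^+w=v$ and
$\|X^+\|_F^2=\Tr S^{-1}$,
\begin{equation}\label{eq:beta}
\E\|X^+PXv\|^2\le\E\beta^2+\kappa\,\E[\beta(1-\beta)],\qquad
\kappa:=\frac{\E[\|Xv\|^2\Tr S^{-1}]}{N-1}.
\end{equation}

\noindent\textbf{Step 3: Bounding $\kappa$.}
By rotation invariance, $\kappa$ does not depend on the unit vector $v$. Averaging
over a basis gives $\kappa=\E Q/(d(N-1))$, where $Q=\Tr S\cdot\Tr S^{-1}$. Now $Q$
is a function of $X/\|X\|_F$, so it is independent of $\Tr S=\|X\|_F^2$. By
Jensen's inequality,
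\[
d/\nu=\E\Tr S^{-1}=\E Q\cdot\E[1/\Tr S]\ge\E Q/(Nd).
\]
Hence $\kappa\le Nd/((N-1)\nu)\le N/\nu$. Since also $1\le N/\nu$, the bound in
\eqref{eq:beta} is at most $(N/\nu)\,\E\beta=n/\nu$. This proves
\eqref{eq:mismatch}. \qed

\subsection{Proof of Theorem~\ref{thm:dom}}

The hypothesis forces $g(m)>0$, that is, $1/(\nu-n)>C_1/N\ge2/\nu$. Hence
$2n\ge\nu+1=N-d$, and
\[
\frac n\nu\le\frac{2n}{N-d}\le\frac{4n^2}{(N-d)^2}.
\]
By \eqref{eq:ft}, the excess risk of RAG-FT is at most
$C_1\sigma^2d/N+\delta/\Lambda$, which is strictly increasing in $\delta$. At
$\delta=\delta_{\mathrm{target}}$ this expression equals the right side of
\eqref{eq:target}. At $\delta=\delta_{\mathrm{full}}$ it is at most the right side
of \eqref{eq:full}, because expanding the square gives
$\|\sum_kv_k\|^2\ge(K-1)[1-(K-2)\rho]\Delta_{\min}^2$. \qed

\subsection{Proof of Proposition~\ref{prop:counter}}

By rescaling the parameters and the noise together, we may assume $B=1$. Take
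$k^\star=1$, $\theta_1=0$ and $\theta_2=e_1$. Let $X$ be the design of
$D'\cup D_2$, and put $T=\|X^+PXe_1\|^2$.

Consider a design whose nonzero target rows are the $e_j$ with $j\ne2$, and whose
only nonzero retrieved row is $e_1+\epsilon e_2$. It has full rank and
$X^+PXe_1=e_2/\epsilon$. Since $T$ is continuous at full-rank designs,
$\mathbb P(T>\tau)>0$ for every $\tau$.

Let the retriever output $2$ if $T>\tau$ and $1$ otherwise, so that
$\delta=\mathbb P(T>\tau)$. Choose $\sigma^2=2\delta/(\Lambda d\,g(m))$, which makes
$\delta_{\mathrm{target}}=2\delta$. As $\tau\to\infty$, we have $\delta\to0$ and
$\delta_{\mathrm{full}}\to\Lambda n^2/\Nf^2>0$. Both threshold conditions thus hold
for large $\tau$.

The selection does not depend on the label noise, so the excess risk of RAG-FT is
at least $\E[T\mathbf 1_{\{T>\tau\}}]\ge\tau\delta$. By \eqref{eq:target}, that of
target-only training is $2\delta/(\Lambda\,g(m)(m-d-1))$, which is smaller once
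$\tau$ is large. \qed

\end{document}
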